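# A Short Construction of Boundedly Rational Inductive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory of rationality for computationally bounded agents is useful only if such agents can satisfy it. Oesterheld, Demski and Conitzer proposed the boundedly rational inductive agent criterion. They showed that it can be satisfied, for any computably enumerable set of hypotheses, in barely more time than the hypotheses themselves need. Their proof builds an economy in which hypotheses receive allowances, accumulate wealth and bid in auctions. In this paper, we prove the theorem without the economy. In round $t$, with $k\approx\log_2 t$, the agent looks at the first $k$ hypotheses, ignores those whose empirical record is below $-k$, and copies the one that promises most. Both halves of the criterion can be read off this rule. The time bound comes from interrupting the search with a clock.

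## 1 Introduction

An agent with limited computing power cannot always work out which of its options is best. It can, however, consult hypotheses that recommend options and promise rewards, and it can check whether they deliver. Oesterheld, Demski and Conitzer [6] turn this idea into a rationality criterion. A *boundedly rational inductive agent* (BRIA) must not overestimate its own rewards, and it may keep dismissing a higher promise only if the hypothesis behind that promise fails in tests. We recall the setting in Sect. 2 and the criterion in Sect. 3.

The theory rests on Theorem 1 of [6], which says that BRIAs exist and can be computed with arbitrarily slowly growing overhead. The only earlier proof we know is the original one, by repeated auctions.

This paper gives a simpler proof (Sect. 4). Its only variables are the empirical records that already occur in the criterion. A single threshold on these records serves both requirements: a hypothesis above the threshold cannot have caused much overestimation, and a hypothesis below it may be rejected. No result of [6] is used.

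The running-time claim needs a convention about time bounds, which [6] leaves implicit. We prove the claim under the usual convention and also under the one that the original proof relies on. We show that it is false if neither is imposed. Sect. 5 discusses related work. The complete proof of the theorem is in Appendix A.1.

## 2 Setting

In each round $t=1,2,\dots$, an agent sees a finite nonempty set $\mathrm{DP}_t$ of options. It outputs a pair $\alpha_t=(\alpha^c_t,\alpha^e_t)$, consisting of a *choice* in $\mathrm{DP}_t$ and an *estimate* in $[0,1]$. It then receives a reward $r_t\in[0,1]$. The sequences $\overline{\mathrm{DP}}$ and $\bar r$ are arbitrary and may depend on the agent.

A *hypothesis* $h$ likewise outputs pairs $h_t=(h^c_t,h^e_t)\in\mathrm{DP}_t\times[0,1]$, called its *recommendation* and *promise*. It is computable if a program produces $h_t$ from $t$ and the information available in round $t$. A set of hypotheses is *computably enumerable* if an algorithm lists programs for its members.

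Running times are per round. We use a random-access machine, on which simulating a fixed program under a step counter costs a constant factor. As in [6], adding or comparing rewards and promises counts as a basic operation. Appendix B.2 removes this idealization.

## 3 The rationality criterion

The definitions in this section are those of [6, Sect. 4].

### 3.1 No overestimation

**Definition 1.** The agent's *cumulative overestimation* is $\mathcal L_T=\sum_{t=1}^T(\alpha^e_t-r_t)$. The agent *does not overestimate* if $\limsup_{T\to\infty}\mathcal L_T/T\le 0$.

### 3.2 Covering hypotheses

Always estimating $0$ satisfies Definition 1. The second requirement demands evidence for such modesty.

**Definition 2.** The agent *rejects* $h$ in round $t$ if $h^e_t>\alpha^e_t$. A *test set* for $h$ is a set $M$ of rounds in each of which $\alpha^c_t=h^c_t$. The *record* of $h$ on $M$ at time $T$ is
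$$\sum_{t\in M,\ t\le T}(r_t-h^e_t).$$

**Definition 3.** Let $B$ be the set of rounds in which $h$ is rejected. The agent *covers* $h$ with test set $M$ if $B$ is finite, or if the record of $h$ on $M$ tends to $-\infty$ as $T\to\infty$ within $B$.

### 3.3 The BRIA criterion

**Definition 4.** An agent is a *BRIA covering* $\mathbb H=\{h_1,h_2,\dots\}$ with test sets $M_1,M_2,\dots$ if it does not overestimate and covers each $h_i$ with $M_i$.

An algorithm for a BRIA must output in round $t$ both $\alpha_t$ and the indices $i$ with $t\in M_i$.

## 4 Computing boundedly rational inductive agents

By a *time bound* we mean, as usual, a non-decreasing, positive integer-valued function $g$ that is time-constructible, i.e., $g(t)$ can be computed in $O(g(t))$ steps.

**Theorem 1** ([6, Theorem 1]). *Let $\mathbb H$ be a computably enumerable set of computable hypotheses.*

*(a) Some algorithm computes, for all $\overline{\mathrm{DP}}$ and $\bar r$, a BRIA covering $\mathbb H$.*

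*(b) Suppose that each hypothesis in $\mathbb H$ runs in time $O(g(t))$, for a time bound $g\in\Omega(\log)$. Let $q$ be any $O(g(t))$-computable function with $q(t)\to\infty$, however slowly. Then the algorithm can be made to run in time $O(g(t)q(t))$.*

The idea is as follows. Let $k$ be the number of binary digits of $t$. Among the first $k$ hypotheses, the agent considers those with record at least $-k$. It copies and tests the one with the highest promise. No record can then fall below $-k-1$, so the cumulative overestimation is at most $k(k+1)$. If one of the first $k$ hypotheses is rejected, its record must be below $-k$, which gives coverage. For (b), the agent goes through the hypotheses in order and stops when its time is up. Any fixed hypothesis is reached in all late rounds, and the argument needs nothing more.

The statement in [6] does not mention constructibility. Its proof instead delays each hypothesis according to the constant hidden in that hypothesis's $O(g(t))$ bound. This presupposes computable bounds on those constants. Given such bounds, our proof also works for non-constructible $g$ (Appendix B.1). The next result shows that the two assumptions cannot both be dropped.

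**Proposition 2.** *There are a non-decreasing function $g\in\Omega(\log)$, sequences $\overline{\mathrm{DP}},\bar r$, and a computably enumerable set $\mathbb H$ of $O(g(t))$-time hypotheses for which no BRIA covering $\mathbb H$ can be computed in time $O(t\,g(t))$.*

The proof, in Appendix A.2, chooses $g$ so slightly superpolynomial that no algorithm can use the extra time. Proposition 2 plays no part in the proof of Theorem 1.

## 5 Related work

**The auction construction.** We owe to [6, Appendix A.2] the plan of following the highest credible promise, admitting hypotheses gradually, and tolerating a slowly growing amount of failure. There the plan is carried out with an allowance function $A(t,i)$. This function must have divergent sums for each hypothesis, vanishing average over rounds, and finite support in each round. Allowances feed wealth variables, and bids are capped by wealth. A winner may therefore pay less than it promised, and the analysis has to translate from wealth back to records. Finally, the allowance schedule is tuned to the running times of the individual hypotheses.

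Our proof has no allowances, wealth or capped bids. The agent's estimate is exactly the promise under test, so its overestimation in test rounds is exactly the negated sum of the records. The clock replaces the tuning.

**Thresholds on records.** The closest precedent for our rule is in the LaTeX source of [6], in a section on regret minimizers that is omitted from the compiled paper. It starts from a finite set of hypotheses and a randomized learner assumed to have low regret. It raises the learner's estimates to the highest promise among hypotheses whose cumulative allowance plus importance-weighted score is non-negative, and it derives a weighted variant of coverage. Our eligibility test has the same all-or-nothing form. We apply it to the plain records and let it determine the choices too, so that no learner or randomization is needed.

**Optimism and elimination.** Acting on the most optimistic hypothesis not yet excluded is a familiar principle in reinforcement learning. Sunehag and Hutter use it for finite and compact classes of environments [8] and for growing classes [9]. Pacchiano et al. [7] eliminate bandit algorithms that violate their claimed regret bounds. The guarantees in this line of work typically rely on some candidate being correct. Here none need be, and exclusion is temporary. The control of hypotheses by budgets also appears in Baum's economies of agents [1] and in logical induction [3].

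**Clocked simulation.** Doing as much of an infinite list of tasks as a clock permits is a standard device of complexity theory [4, 5]. Proposition 2 is in the spirit of the gap theorem [2], and its last step is the diagonal argument of [6, Theorem 2].

## 6 Conclusion

We have shown that one threshold on empirical records suffices to construct BRIAs within the time bound of [6]. The resulting agent is deterministic. It tests at most one hypothesis per round, announces the test before seeing the reward, and has cumulative overestimation at most $O(\log^2 T)$. One question we have not pursued concerns non-myopic agents. Does an equally simple rule work when promises refer to rewards far in the future, so that records are known only after a delay?

## A Proofs

### A.1 Proof of Theorem 1

If $\mathbb H$ is empty, it suffices to always estimate $0$. Otherwise, let $h_1,h_2,\dots$ be a computable listing of $\mathbb H$, with repetitions allowed. We prove (a) and (b) together.

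**1. The construction.** Let $k_t=\lfloor\log_2t\rfloor+1$. The agent builds the test sets as it goes and stores the records
$$R_t(i)=\sum_{s\in M_i,\ s\le t}(r_s-h^e_{i,s}),\qquad R_0(i)=0.$$

In round $t$, it examines $h_1,\dots,h_{k_t}$ in order. To *examine* $h_i$ is to generate its program, compute $h_{i,t}$, check whether
$$R_{t-1}(i)\ge-k_t,\tag{1}$$
and, if so, compare its promise with the best one so far. In case (b), this search is cut off after $g(t)\lceil q(t)\rceil$ steps.

Call $h_i$ *eligible* if it was fully examined and satisfies (1). The agent takes an eligible $h_i$ with the highest promise, outputs $\alpha_t=h_{i,t}$, and puts $t$ into $M_i$. If no hypothesis is eligible, it outputs $(h^c_{1,t},0)$ and tests nothing. Thus the $M_i$ are disjoint, and each $M_i$ is a test set for $h_i$.

**2. No overestimation.** A record changes in round $t$ only if it satisfies (1), and it then falls by at most $1$. Since $k_t$ is non-decreasing, $R_T(i)\ge-k_T-1$ for all $i$ and $T$.

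Up to time $T$, only indices $i\le k_T$ are tested. A round $t\in M_i$ contributes $h^e_{i,t}-r_t$ to $\mathcal L_T$, and a round with no test contributes $-r_t\le0$. Hence
$$\mathcal L_T\le-\sum_{i=1}^{k_T}R_T(i)\le k_T(k_T+1)=o(T).$$

**3. Hypothesis coverage.** Fix $i$. Then $h_i$ is fully examined in all sufficiently late rounds. In case (a), this holds as soon as $k_t\ge i$. In case (b), examining the fixed list $h_1,\dots,h_i$ takes $O(g(t))$ steps, which is eventually less than the cutoff because $q(t)\to\infty$.

Suppose $h_i$ is rejected in such a round $T$. The agent's estimate is at least every eligible promise, so $h_i$ is not eligible. It therefore violates (1) and is not tested, giving
$$R_T(i)=R_{T-1}(i)<-k_T.$$
Since $k_T\to\infty$, the agent covers $h_i$ with $M_i$.

**4. Computability and running time.** Each round runs finitely many halting programs, which proves (a). In case (b), the search and the copying of its result take $O(g(t)q(t))$ steps because of the cutoff. What remains is to compute $k_t$, $g(t)$, $q(t)$ and possibly $h_{1,t}$, and to update at most one record. As $g\in\Omega(\log)$, this takes $O(g(t))$ steps. ∎

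### A.2 Proof of Proposition 2

Let $\mathrm{DP}_t=\{0,1\}$ and $r_t=0$ for all $t$. Let $\mathbb H$ consist of the hypotheses computable from $t$ in time polynomial in $t$. To enumerate $\mathbb H$, attach every polynomial clock to every program, and replace late or ill-formed outputs by $(0,0)$.

There are only countably many computable functions, so some strictly increasing $b\colon\mathbb N\to\mathbb N$ eventually exceeds each of them. Put
$$m(t)=\min\{j\ge1: b(j)\ge t\},\qquad g(t)=t^{m(t)}.$$
The function $m$ is non-decreasing and unbounded. Hence $g$ is non-decreasing, $g(t)\ge t$, and every hypothesis in $\mathbb H$ runs in time $O(g(t))$.

Suppose an algorithm computes a BRIA covering $\mathbb H$ and takes $\tau(t)=O(t\,g(t))$ steps in round $t$. Then $\tau$ is computable, and there is an integer $d$ with $\tau(t)\le t^{m(t)+d}$ for all $t\ge2$.

If $\tau$ were not polynomially bounded, we could compute for each $j\ge 1$ the least $t_j\ge2$ with $\tau(t_j)>t_j^{\,j+d}$. This would give $m(t_j)>j$, and so $t_j>b(j)$ for all $j$, contrary to the choice of $b$. Thus $\tau$ is polynomially bounded.

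Replaying rounds $1,\dots,t$ now computes $\alpha^c_t$ in polynomial time, so the hypothesis $h_t=(1-\alpha^c_t,\,1)$ belongs to $\mathbb H$. Its only test set is empty, so coverage allows it to be rejected only finitely often. Hence $\alpha^e_t=1$ for all large $t$. All rewards are $0$, so $\mathcal L_T/T\to1$, a contradiction. ∎

## B More on the computational conventions

### B.1 Known constants instead of a clock

Let $g$ be possibly non-constructible. Suppose instead that we can compute positive integers $C_i$ such that evaluating $h_i$ costs at most $C_i\,g(t)$ in every round $t$.

Replace the cutoff by the following rule. Spend $\lceil q(t)\rceil$ steps listing the programs $h_i$ together with the partial sums $C_1+\dots+C_i$. Then examine the listed $h_i$ with $i\le k_t$ and $C_1+\dots+C_i\le q(t)$.

This takes $O(g(t)q(t))$ steps without computing $g$, and each fixed $h_i$ is examined in all late rounds. These are the only properties of the cutoff used in Appendix A.1.

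### B.2 Finite precision

Suppose that rewards and promises are given by their binary digits and that arithmetic is charged per bit. In round $t$, round the reward and each promise upward. That is, replace each such number $x$ by a binary fraction $\tilde x\in[0,1]$ with $O(k_t)$ digits and $x\le\tilde x\le x+t^{-2}$. Run the construction on the rounded numbers.

Since $\sum_t t^{-2}<2$, every record and the cumulative overestimation differ from their rounded counterparts by less than $2$. A rejected hypothesis is still rejected after its promise is rounded up. Parts 2 and 3 of Appendix A.1 therefore give, for the true values,
$$\mathcal L_T\le k_T(k_T+1)+2$$
for all $T$, and $R_T(i)<-k_T+2$ at all sufficiently late rejections of $h_i$. So the agent is a BRIA.

The stored records have $O(k_t)$ digits. Each addition or comparison thus costs $O(k_t)$, which in case (b) is $O(g(t))$, and the time bound is unchanged.
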